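\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}^*}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Analysis of Regularized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized federated learning trains one model on each local machine and penalizes the disagreement between these models. Loopless Local Gradient Descent solves the resulting problem by choosing at random between local steps and averaging steps. For varying step sizes, Liu and Zhou obtained its rates of convergence under a Polyak-{\L}ojasiewicz condition and under strong convexity, and in the latter case they characterized the step sizes for which it converges. We give a short, self-contained proof of all four of their theorems. Every upper bound comes from one inequality, which compares the next error with the maximum of the current error and a multiple of the step size. No sum of products has to be estimated, and the convex upper bounds become corollaries of the non-convex ones. The proof also removes a logarithmic factor and, for varying step sizes, the restrictions on their magnitude.
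\end{abstract}

\section{Introduction}

Large data sets are often spread over many devices whose owners cannot pool them. Federated learning (FL)~\cite{mcmahan} leaves the data on these local machines and exchanges only model information with a central machine. When the data are heterogeneous, a single model may serve the individual machines poorly. Hanzely and Richt\'arik~\cite{HR} therefore gave each machine its own model and minimized a regularized objective $F=f+\lambda\psi$, where $f$ is the average local loss and $\psi$ measures the disagreement between the models. Their algorithm, Loopless Local Gradient Descent (L2GD), is a stochastic gradient descent (SGD) method that samples one of the two terms in each iteration.

With a fixed step size, L2GD in general reaches only a neighborhood of the solution. Liu and Zhou~\cite{LZ} studied the variant L2GDV with step sizes $\{\alpha_k\}$ and proved four theorems. Two give error bounds for fixed and for polynomially decaying step sizes when $F$ satisfies a Polyak-{\L}ojasiewicz (PL) condition. The other two concern strongly convex losses. They give rates, and show that convergence in mean square is equivalent to $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

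The analysis in~\cite{LZ} is carried out twice, for function values and for distances. Each time a second moment estimate leads to a recursion
\begin{equation}\label{additive}
e_{k+1}\le(1-a\alpha_k)e_k+b\alpha_k^2
\end{equation}
for the error $e_k$. This is expanded into a sum of products, which is split and estimated case by case.

Parts of that argument can be shortened with known tools. Comparing stochastic gradients at two points with the same sample simplifies the second moment estimates, as in~\cite{gower,HR}; see~\cite{KR} for non-convex objectives. For polynomial step sizes, \eqref{additive} is the subject of Chung's lemma~\cite{chung}, and Jiang, Li, Milzarek and Qiu~\cite{JLMQ} prove a general version by induction. The characterization of convergence was obtained for the Kaczmarz algorithm by Lin and Zhou~\cite{LinZ} and for online mirror descent by Lei and Zhou~\cite{LeiZ}. Combining these works gives the shortest earlier route to the four theorems that we know. It still uses two error measures, co-coercivity of convex gradients, a Chung-type lemma with several cases, and a further argument for general step sizes.

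In this paper we do not pass through \eqref{additive}. The PL condition contracts the error at the rate $2\mu\alpha_k$, while the theorems ask only for $\mu\alpha_k$. We spend part of the difference on absorbing the noise term, and obtain for small step sizes
\begin{equation}\label{idea}
e_{k+1}\le(1-\mu\alpha_k)\max\{e_k,B\alpha_k\}.
\end{equation}
A maximum does not accumulate under iteration, so nothing is left to sum. The contributions are as follows.

\begin{itemize}
\item We read off from \eqref{idea} the bound for a fixed step size, the sufficient condition for convergence, and all the polynomial rates. One induction covers every decay exponent.
\item We deduce the convex upper bounds from the non-convex ones, without Bregman distances, co-coercivity or a second recursion. This is possible because our proof allows arbitrary initial step sizes.
\item We use a single Lipschitz estimate in place of both second moment lemmas of~\cite{LZ} and of the limiting argument in its proof of necessity.
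\end{itemize}

Three ideas are borrowed. Passing from an additive Lyapunov inequality to one with a maximum is standard in the theory of input-to-state stability; see~\cite{ISS}. The quadratic growth of PL functions is known~\cite{KNS}, and the short proof we include is the variational argument of Ekeland and Ioffe~\cite{ekeland,ioffe}; see also~\cite{LDZ}. Deducing $\alpha_k\to0$ from the length of one step follows \cite[Proposition~11]{LeiZ}, where no bound on the step sizes is needed either.

\section{Methodology}

\subsection{Problem statement}

Let $f_1,\dots,f_n:\R^d\to\R$ be differentiable local losses and let $0\le\lambda<\infty$. For $x=(x_i)_{i=1}^n\in\R^{nd}$ put $\bar x=\frac1n\sum_i x_i$. The function to be minimized is
\[
F(x)=f(x)+\lambda\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x_i),\qquad
\psi(x)=\frac1{2n}\sum_{i=1}^n\|x_i-\bar x\|^2 .
\]
The map $Px=(x_i-\bar x)_{i=1}^n$ is an orthogonal projection, and
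\begin{equation}\label{gradients}
\nabla f(x)=\frac1n\big(\nabla f_i(x_i)\big)_{i=1}^n,\qquad \nabla\psi(x)=\frac1nPx .
\end{equation}

\subsection{The algorithm L2GDV}

Fix $0<p<1$, a starting point $x^1\in\R^{nd}$ and positive step sizes $\{\alpha_k\}$. The iteration is
\begin{equation}\label{algo}
x^{k+1}=x^k-\alpha_kG(x^k),\qquad
G(x)=\begin{cases}\nabla f(x)/(1-p)&\text{with probability }1-p,\\ \lambda\nabla\psi(x)/p&\text{with probability }p,\end{cases}
\end{equation}
with an independent choice at each step. Each $x^k$ takes finitely many values, so all expectations below are finite. For fixed $x$ we have $\E[G(x)]=\nabla F(x)$ and
\[
\sigma_x^2:=\E\|G(x)\|^2=\frac1{n^2}\sum_{i=1}^n\Big(\frac{\|\nabla f_i(x_i)\|^2}{1-p}+\frac{\lambda^2}{p}\|x_i-\bar x\|^2\Big).
\]
We keep the constants of~\cite{LZ}:
\begin{gather*}
L_F=\frac{L+\lambda}{n},\qquad
\zeta=\frac{(1+2p)L^2}{(1-p)n^2}+\frac{(3-2p)\lambda^2}{pn^2},\\
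\mathcal L=\frac1n\max\Big\{\frac{(1+2p)L}{1-p},\frac{(3-2p)\lambda}{p}\Big\},
\end{gather*}
where $L$ is the smoothness constant of the losses.

\section{Theoretical Results}

The theorems are numbered as in~\cite{LZ}, and each contains its counterpart there. Appendix~\ref{app:nonconvex} proves the first two and Appendix~\ref{app:convex} the last two.

A differentiable function $g$ satisfies the PL condition with $\mu>0$ if it attains its minimum $g^*$ and $\|\nabla g(x)\|^2\ge2\mu(g(x)-g^*)$ for all $x$. It is $\mu$-strongly convex if $g(z)\ge g(x)+\langle\nabla g(x),z-x\rangle+\frac\mu2\|z-x\|^2$ for all $x,z$. We call it $L$-smooth if $\nabla g$ is $L$-Lipschitz. Integrating along a segment then gives
\begin{equation}\label{onesided}
g(z)\le g(x)+\langle\nabla g(x),z-x\rangle+\frac L2\|z-x\|^2\qquad\text{for all }x,z.
\end{equation}
In~\cite{LZ} smoothness is defined by \eqref{onesided}, but the proofs use the Lipschitz property. The two notions differ for non-convex functions. Appendix~\ref{app:onesided} shows that our proofs of Theorems~\ref{thm:decay}--\ref{thm:convexrate} also work under \eqref{onesided} alone, whereas Theorem~\ref{thm:fixed}, here and in~\cite{LZ}, needs the Lipschitz reading.

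\subsection{Results in a non-convex situation}

Let $F^*$ be the minimum of $F$, let $\X$ be the set of minimizers, and put $\sigma_m=\sup_{y\in\X}\sigma_y$. In~\cite{LZ} this quantity is defined as a maximum and is thus taken to be finite. We list this among the hypotheses.

\begin{assumption}\label{as:PL}
Every $f_i$ is $L$-smooth, $F$ satisfies the PL condition with $\mu>0$, and $\sigma_m<\infty$.
\end{assumption}

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as:PL} hold and let $\alpha_k\equiv\alpha\le\frac{\mu^2}{2\zeta L_F}$. Then for all $k\in\N$,
\[
\E[F(x^{k+1})-F^*]\le\max\Big\{(1-\mu\alpha)^k[F(x^1)-F^*],\ \frac{6\alpha L_F\sigma_m^2}{\mu}\Big\}.
\]
\end{theorem}

The bound in~\cite{LZ} is the sum of these two terms, with $9$ in place of $6$. Decaying step sizes drive the error to zero.

\begin{theorem}\label{thm:decay}
Let Assumption~\ref{as:PL} hold and let $\alpha_k=\alpha_1k^{-\theta}$ with $\alpha_1>0$ and $0<\theta\le1$. Then for all $k\in\N$,
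\[
\E[F(x^{k+1})-F^*]\le C\begin{cases}
k^{-\theta},&\text{if }0<\theta<1,\\
k^{-\mu\alpha_1},&\text{if }\theta=1,\ \mu\alpha_1<1,\\
k^{-1},&\text{if }\theta=1,\ \mu\alpha_1\ge1,
\end{cases}
\]
with the constant $C$ of \eqref{constant}, which does not depend on $k$.
\end{theorem}

The version in~\cite{LZ} requires $\alpha_1\le\mu^2/(2\zeta L_F)$ and has an extra factor $1+\log k$ when $\mu\alpha_1=1$. Its explicit constant differs from ours.

\subsection{Results in a convex situation}

\begin{assumption}\label{as:convex}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

Now $F$ has a unique minimizer $x(\lambda)$, and we write $\sigma=\sigma_{x(\lambda)}$.

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{as:convex} hold. If
\begin{equation}\label{condition}
\lim_{k\to\infty}\alpha_k=0\qquad\text{and}\qquad\sum_{k=1}^\infty\alpha_k=\infty,
\end{equation}
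then $\E\|x^k-x(\lambda)\|^2\to0$. When $\sigma>0$, the converse holds as well.
\end{theorem}

\begin{theorem}\label{thm:convexrate}
Let Assumption~\ref{as:convex} hold and let $\alpha_k=\alpha_1k^{-\theta}$ with $\alpha_1>0$ and $0<\theta\le1$. Then for all $k\in\N$,
\[
\E\|x^{k+1}-x(\lambda)\|^2\le C'\begin{cases}
k^{-\theta},&\text{if }0<\theta<1,\\
k^{-\mu\alpha_1/n},&\text{if }\theta=1,\ \mu\alpha_1<n,\\
k^{-1},&\text{if }\theta=1,\ \mu\alpha_1\ge n,
\end{cases}
\]
with an explicit constant $C'$ that does not depend on $k$.
\end{theorem}

In~\cite{LZ} both results require $\alpha_k\le1/(2\mathcal L)$. There the first also requires $x^1\ne x(\lambda)$, and the second has an extra factor $1+\log k$ when $\mu\alpha_1=n$.

\section{Conclusion}

We have reproved the convergence theorems of Liu and Zhou for L2GDV. All upper bounds, non-convex and convex, follow from a one-step inequality for function values written with a maximum. The necessity of the step size condition follows from triangle inequalities for the root mean square error.

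\appendix

\section{Proofs in the Non-convex Situation}\label{app:nonconvex}

Let Assumption~\ref{as:PL} hold, and write $R(x)=F(x)-F^*$ and $e_k=\E[R(x^k)]$. If $F$ is constant there is nothing to prove, so we assume that it is not. Put
\[
\bar\alpha=\frac{\mu^2}{2\zeta L_F},\qquad A=\frac{3\zeta L_F}{2\mu},\qquad B=\frac{6L_F\sigma_m^2}{\mu},\qquad
\gamma_k=1-\frac74\mu\alpha_k+A\alpha_k^2 .
\]

\subsection{Analysis of one step}

Smoothness enters only through the following lemma.

\begin{lemma}\label{lem:smooth}
The function $F$ satisfies \eqref{onesided} with the constant $L_F$, and $L_F^2\le\zeta$. For $x\in\R^{nd}$ and $y\in\X$,
\[
\|\nabla F(x)\|\le L_F\|x-y\|,\qquad|\sigma_x-\sigma_y|\le\sqrt\zeta\,\|x-y\| .
\]
\end{lemma}

\begin{proof}
By \eqref{gradients}, $\nabla f$ is $\frac Ln$-Lipschitz and $\lambda\nabla\psi$ is $\frac\lambda n$-Lipschitz. Since $\nabla F(y)=0$, both claims about $F$ follow. Next, $\sigma_x$ is the Euclidean norm of
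\[
S(x)=\Big(\frac{\nabla f(x)}{\sqrt{1-p}},\ \frac{\lambda\nabla\psi(x)}{\sqrt p}\Big)\in\R^{2nd},
\]
and $S$ is $K$-Lipschitz with $K^2=\frac{L^2}{(1-p)n^2}+\frac{\lambda^2}{pn^2}\le\zeta$. The Cauchy--Schwarz inequality gives $L_F\le K$.
\end{proof}

\begin{lemma}\label{lem:growth}
For every $x\in\R^{nd}$ we have $\dist(x,\X)^2\le2R(x)/\mu$.
\end{lemma}

\begin{proof}
Let $0<c<\sqrt{\mu/2}$, and let $y$ minimize the continuous coercive function $z\mapsto\sqrt{R(z)}+c\|z-x\|$. If $R(y)>0$, the PL condition shows that the gradient of $\sqrt R$ at $y$ has norm at least $\sqrt{\mu/2}>c$. A short move against this gradient would then lower the first term by more than it raises the second. Hence $y\in\X$, and comparison with $z=x$ gives $c\|y-x\|\le\sqrt{R(x)}$. Let $c\to\sqrt{\mu/2}$.
\end{proof}

The next lemma is the source of all the upper bounds.

\begin{lemma}\label{lem:key}
For arbitrary positive step sizes we have $\gamma_k>0$ and
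\begin{equation}\label{key}
e_{k+1}\le\gamma_k\max\{e_k,B\alpha_k\}.
\end{equation}
If $\alpha_k\le\bar\alpha$, then $\gamma_k\le1-\mu\alpha_k$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:smooth} and~\ref{lem:growth} and the inequality $(s+t)^2\le3s^2+\frac32t^2$ give
\[
\sigma_x^2\le\big(\sigma_m+\sqrt\zeta\dist(x,\X)\big)^2\le3\sigma_m^2+\frac{3\zeta}{\mu}R(x).
\]
Apply \eqref{onesided} for $F$ to the step \eqref{algo}, take expectations, and use this bound and the PL condition:
\begin{align*}
e_{k+1}&\le e_k-\alpha_k\E\|\nabla F(x^k)\|^2+\frac{L_F\alpha_k^2}{2}\E[\sigma_{x^k}^2]\\
&\le\big(1-2\mu\alpha_k+A\alpha_k^2\big)\,e_k+\frac{\mu\alpha_k}{4}\,(B\alpha_k).
\end{align*}
The weights of $e_k$ and $B\alpha_k$ add up to $\gamma_k$, and the second is positive. It remains to see that the first is nonnegative. At any $x\notin\X$ we have $\frac\mu2\dist(x,\X)^2\le R(x)\le\frac{L_F}2\dist(x,\X)^2$, so $\mu\le L_F\le\sqrt\zeta$. Thus $A\ge\mu^2$, and the first weight is at least $(1-\mu\alpha_k)^2$. The last assertion holds because $A\bar\alpha=\frac34\mu$.
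\end{proof}

\subsection{Deriving the bound for a fixed step size}

Suppose that $\alpha_k\le\varepsilon\le\bar\alpha$ for all $k\ge m$. For these $k$, Lemma~\ref{lem:key} gives $0<1-\mu\alpha_k<1$ and $e_{k+1}\le\max\{(1-\mu\alpha_k)e_k,B\varepsilon\}$. By induction,
\begin{equation}\label{tail}
e_{k+1}\le\max\Big\{e_m\prod_{j=m}^k(1-\mu\alpha_j),\ B\varepsilon\Big\},\qquad k\ge m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $m=1$ and $\varepsilon=\alpha$ in \eqref{tail}.
\end{proof}

\subsection{Deriving the rates for decaying step sizes}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Let $\beta$ be the claimed exponent, so $\beta=\theta$ if $\theta<1$ and $\beta=\min\{\mu\alpha_1,1\}$ if $\theta=1$. Since $\beta\le\theta$, we have $k^\beta\alpha_k\le\alpha_1$. Multiplying \eqref{key} by $(k+1)^\beta$ therefore gives
\[
(k+1)^\beta e_{k+1}\le t_k\max\{k^\beta e_k,B\alpha_1\},\qquad t_k:=(1+1/k)^\beta\gamma_k .
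\]
For all large $k$ we have $\alpha_k\le\bar\alpha$ and $\beta/k\le\mu\alpha_k$, and then $t_k\le\exp(\beta/k-\mu\alpha_k)\le1$. By induction, for every $k$,
\begin{equation}\label{constant}
k^\beta e_k\le C:=\max\{e_1,B\alpha_1\}\prod_{j\ge1}\max\{1,t_j\},
\end{equation}
and only finitely many factors differ from $1$. Hence $e_{k+1}\le Ck^{-\beta}$.
\end{proof}

\section{Proofs in the Convex Situation}\label{app:convex}

Let Assumption~\ref{as:convex} hold. Write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$, and put $r^k=x^k-x(\lambda)$ and $\rho_k=\|r^k\|_{L^2}$.

\subsection{Reduction to the PL condition}

Since $\psi$ is convex, $F$ is $\mu_F$-strongly convex with $\mu_F=\mu/n$. Minimizing both sides of the defining inequality over $z$ gives $F^*\ge F(x)-\|\nabla F(x)\|^2/(2\mu_F)$, which is the PL condition. So Appendix~\ref{app:nonconvex} applies with $\mu_F$ in place of $\mu$ and with $\sigma_m=\sigma$. We define $\bar\alpha$, $B$ and $C$ accordingly. Lemma~\ref{lem:growth} gives
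\begin{equation}\label{transfer}
\rho_k^2\le2e_k/\mu_F .
\end{equation}

\subsection{Characterizing convergence}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{Sufficiency.} Let $0<\varepsilon\le\bar\alpha$. As $\alpha_k\to0$, the bound \eqref{tail} holds for some $m$. As $\sum_k\alpha_k=\infty$, the product in it tends to $0$. Hence $\limsup_ke_k\le B\varepsilon$. So $e_k\to0$, and $\rho_k\to0$ by \eqref{transfer}.

\emph{Necessity.} Suppose that $\sigma>0$ and $\rho_k\to0$. By the triangle inequality and Lemma~\ref{lem:smooth},
\[
\rho_k+\rho_{k+1}\ge\|x^{k+1}-x^k\|_{L^2}=\alpha_k\|\sigma_{x^k}\|_{L^2}\ge\alpha_k\big(\sigma-\sqrt\zeta\,\rho_k\big).
\]
This shows that $\alpha_k\to0$. It also shows that $\rho_k$ and $\rho_{k+1}$ never both vanish.

The conditional mean of $r^{k+1}$ given $x^k$ is $r^k-\alpha_k\nabla F(x^k)$. By Jensen's inequality and Lemma~\ref{lem:smooth},
\[
\rho_{k+1}\ge\|r^k-\alpha_k\nabla F(x^k)\|_{L^2}\ge(1-L_F\alpha_k)\rho_k .
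\]
If $\sum_k\alpha_k$ were finite, we could choose $m$ with $\rho_m>0$ and $L_F\sum_{j\ge m}\alpha_j\le\frac12$. Then for all $k\ge m$,
\[
\rho_{k+1}\ge\rho_m\prod_{j=m}^k(1-L_F\alpha_j)\ge\rho_m\Big(1-L_F\sum_{j=m}^k\alpha_j\Big)\ge\frac{\rho_m}2,
\]
which contradicts $\rho_k\to0$. This proves \eqref{condition}.
\end{proof}

\subsection{Deriving the rates}

\begin{proof}[Proof of Theorem~\ref{thm:convexrate}]
Theorem~\ref{thm:decay} with $\mu_F$ in place of $\mu$, together with \eqref{transfer}, gives the result with $C'=2C/\mu_F$.
\end{proof}

\section{Remarks on the Hypotheses and Constants}

The proofs above are complete and use nothing from this appendix.

\subsection{One-sided smoothness}\label{app:onesided}

Suppose that the $f_i$ satisfy only \eqref{onesided}. By summation, $F$ still satisfies \eqref{onesided} with the constant $L_F$. Let $y\in\X$. Applying this inequality to the step from $x$ to $x-\nabla F(x)/L_F$, and then to the step from $y$ to $x$, gives
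\[
\|\nabla F(x)\|^2\le2L_FR(x)\le L_F^2\|x-y\|^2 .
\]
Hence $\nabla f(x)-\nabla f(y)=\nabla F(x)-\frac\lambda nP(x-y)$ has norm at most $\frac{L+2\lambda}{n}\|x-y\|$. So Lemma~\ref{lem:smooth}, and everything deduced from it, holds once $L$ is replaced by $L+2\lambda$ in the definition of $\zeta$. In Theorems~\ref{thm:decay}--\ref{thm:convexrate} this changes only $C$ and $C'$.

In Theorem~\ref{thm:fixed} it shrinks the range of $\alpha$, and some change is unavoidable. Take $d=1$, $n=10^5$, $\lambda=100$, $f_1(t)=f_2(t)=-\frac{99}2t^2$ and $f_i(t)=\frac12t^2$ for $i\ge3$. Then \eqref{onesided} holds with $L=1$. With $w_1=w_2=\frac12$ and $w_i=\frac{201}2$ for $i\ge3$,
\[
2nF(x)-\frac12\|x\|^2=\sum_iw_ix_i^2-\frac{100}n\Big(\sum_ix_i\Big)^2\ge0
\]
by the Cauchy--Schwarz inequality, because $\frac{100}{n}\sum_iw_i^{-1}\le\frac1{250}+\frac{200}{201}<1$. Thus the quadratic form $F$ satisfies the PL condition with $\mu=\frac1{2n}$, and $\X=\{0\}$, $F^*=0$, $\sigma_m=0$. Let $x^1=(1,-1,0,\dots,0)$, $\alpha=\mu^2/(2\zeta L_F)$ and $s=\alpha/n$. One step multiplies $x^1$ by $1+\frac{99s}{1-p}$ with probability $1-p$, and by $1-\frac{100s}{p}$ otherwise. Therefore
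\[
\frac{\E[F(x^2)]}{F(x^1)}=1-2s+s^2\Big(\frac{99^2}{1-p}+\frac{100^2}{p}\Big).
\]
As $p\to1$ we have $99^2s/(1-p)\to9801/2424>2$. So the ratio exceeds $1$ for $p$ near $1$, whereas Theorem~\ref{thm:fixed} and its version in~\cite{LZ} would bound it by $1-\mu\alpha$.

\subsection{The constants in the original step size ranges}

If $\alpha_1\le\bar\alpha$, then $\gamma_k\le1-\mu\alpha_k$ for all $k$, and the product in \eqref{constant} is at most
\[
Q(\mu\alpha_1),\qquad\text{where}\quad
Q(a)=\begin{cases}\big\lceil(\theta/a)^{1/(1-\theta)}\big\rceil^{\theta},&\theta<1,\\ 1,&\theta=1.\end{cases}
\]
Indeed, $t_j\le1$ as soon as $\beta/j\le\mu\alpha_j$, and the bounds $t_j\le(1+1/j)^\beta$ for the earlier factors telescope.

In Theorem~\ref{thm:convexrate} the product can be large when $\alpha_1>\bar\alpha$. In the range $\alpha_1\le1/(2\mathcal L)$ of~\cite{LZ}, one may instead take
\[
C'=\max\{\|r^1\|^2,\ 12\sigma^2\alpha_1/\mu_F\}\,Q(\mu_F\alpha_1).
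\]
To see this, recall that a convex $K$-smooth function $g$ satisfies $\|\nabla g(x)-\nabla g(y)\|^2\le K\langle\nabla g(x)-\nabla g(y),x-y\rangle$ \cite[Theorem~2.1.5]{nesterov}. Applied to $f$ and $\lambda\psi$, this gives $\|S(x^k)-S(x(\lambda))\|^2\le\mathcal L\,d_k$, where $d_k=\langle\nabla F(x^k),r^k\rangle\ge\mu_F\|r^k\|^2$. Hence $\sigma_{x^k}^2\le3\sigma^2+\frac32\mathcal L\,d_k$. Since $\mu_F\alpha_k\le\mathcal L\alpha_k\le\frac12$,
\begin{align*}
\rho_{k+1}^2=\rho_k^2-2\alpha_k\E[d_k]+\alpha_k^2\E[\sigma_{x^k}^2]
&\le\big(1-\tfrac54\mu_F\alpha_k\big)\rho_k^2+3\sigma^2\alpha_k^2\\
&\le(1-\mu_F\alpha_k)\max\{\rho_k^2,\ 12\sigma^2\alpha_k/\mu_F\}.
\end{align*}
The proof of Theorem~\ref{thm:decay} now applies directly to $\rho_k^2$.

\end{document}
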